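# Optimal Sketch Size for Relative-Error Ridge Regression in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Lyu, King and Zhang showed that a ridge regression solution with $n$ samples and $p\gg n$ features can be approximated to relative error $\epsilon$ in $\ell_2$ from a small sketch and one product with $A^T$. We determine how far this guarantee extends to other norms. Consider algorithms that take oblivious linear measurements of $A$, compute vectors $y,z$ from them by any rule, and return $A^Ty+z$. For every norm on $\mathbb R^p$, when $n\ge3$, $p\ge Cn$ and $\epsilon$ is below an absolute constant, relative error $\epsilon$ with probability $9/10$ takes
$$\Theta\Big(n\cdot\min_{0\le k\le p}\big\{k+\gamma_n^2d_k^2/\epsilon^2\big\}\Big)$$
measurements. Here $\gamma_n$ is the largest Gaussian average of the norm on an $n$-dimensional subspace, $d_k$ is the Kolmogorov width of its unit ball, and the constants are absolute. In particular, $\ell_1$ and $\ell_\infty$ require $\Omega(np)$ measurements. For each fixed $1\le q<\infty$, with $n\ge21$ and constants depending on $q$, the $\ell_q$ lower bound also holds for the memory of arbitrary two-pass streaming algorithms.

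## 1 INTRODUCTION

For a design matrix $A\in\mathbb R^{n\times p}$, responses $b\in\mathbb R^n$ and $\lambda>0$, the ridge regression solution is
$$x^*=\arg\min_x\ \|Ax-b\|_2^2+\lambda\|x\|_2^2=A^T(AA^T+\lambda I)^{-1}b .$$
When $p\gg n$, Chen et al. [3] approximate it in two passes over the samples. The first pass forms a sketch $AS^T$ with $t\ll p$ columns, from which a vector $y$ is computed. The second forms $\tilde x=A^Ty$. If $S$ is a subspace embedding with distortion $O(\epsilon)$, then $\|\tilde x-x^*\|_2\le\epsilon\|x^*\|_2$, however ill-conditioned $A$ is.

This guarantee concerns the coefficient vector itself, and the appropriate norm depends on how that vector is used. Ranking features suggests $\ell_\infty$. Predicting on inputs with bounded entries suggests $\ell_1$. Predicting on a test distribution with second-moment matrix $\Omega$ suggests $(x^T\Omega x)^{1/2}$. We therefore fix an arbitrary norm $\|\cdot\|_X$ and ask how large a sketch must be to ensure
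$$\|\tilde x-x^*\|_X\le\epsilon\|x^*\|_X . \tag{1}$$

**Our contributions.** We answer this question up to absolute constants, for $n\ge3$, $p\ge Cn$ and small $\epsilon$ (Theorem 1). The lower bound allows any oblivious linear measurements of $A$ and any rule for computing $y$. It also allows a vector computed from the sketch to be added to $A^Ty$. A modification of the algorithm of [3] attains the bound. The table gives some resulting values of the optimal number of columns, each to be capped at $p$.

| Norm | Optimal $t$, up to constants |
|---|---|
| $\ell_q$, $1\le q\le2$ | $n\,p^{2/q-1}/\epsilon^2$ |
| $\ell_q$, $2\le q\le\infty$ | $\min\{q,\log n\}\,n^{2/q}p^{1-2/q}/\epsilon^2$ |
| $(x^T\Omega x)^{1/2}$, eigenvalues $\mu_1\ge\dots\ge\mu_p>0$ | $\min_{k<p}\{k+(\mu_1+\dots+\mu_n)/(\epsilon^2\mu_{p-k})\}$ |

Among symmetric norms, a sketch size independent of $p$ is possible only for norms uniformly equivalent to a multiple of $\ell_2$. Even $\ell_1$, whose value is easy to estimate by sketching, permits no compression beyond a constant factor.

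For fixed finite $q$ and $n\ge21$, we then remove the restrictions on the algorithm. The same $\ell_q$ bound holds in bits for every two-pass streaming algorithm, with constants depending on $q$ (Theorem 2). Our results concern sketch size and memory. We make no claim about running time.

### 1.1 Related work

**Sketched ridge regression.** Recovering the solution from a sketched dual problem appears in [21] and [3]. Chowdhury et al. [4] iterate this step. Kacham and Woodruff [9] weaken the requirements on $S$ and obtain $t=O(n\log n+n/\epsilon^2)$ with a sparse sketch. These results measure solution error in $\ell_2$.

**Lower bounds.** The sketch lower bound in [9] concerns the objective value of the estimator $A^T(AS^TSA^T+\lambda I)^{-1}b$, for a class of sketch distributions. Lacotte and Pilanci [10] bound the $\ell_2$ error of two particular estimators. For tall least squares, Epperly and Webber [7] analyse sketch-and-solve sharply, and Pilanci and Wainwright [14] bound the statistical error of estimators based on $(SA,Sb)$. Dagan et al. [5] prove quadratic memory bounds for one-pass regression. We know of no earlier lower bound for (1) that covers general norms and all rules for computing $y$.

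**Coordinate-wise error.** Price et al. [16] and Song et al. [18] study the $\ell_\infty$ error of tall least squares, measured against $\|Ax^*-b\|_2\|A^\dagger\|_2$. Liu and Schäfer [12] debias tall ridge regression of rank $r$. With a Gaussian sketch of size $s$ and $j$ bootstrap steps, their error per coordinate is of order $s^{-1/2}+(r/s)^{(j+2)/2}$. Our corresponding bound for the wide problem (Lemma 2) has no second term once $s\ge Cr$.

**Techniques.** Rescaling to remove sketching bias appears in [6], and Romanov et al. [17] select the scale by an empirical trace equation. Algorithm 1 uses an equation of that kind. Lemmas 4 and 5 adapt the classical maximal-volume argument of Auerbach and trace duality; see [15] for such arguments and for the Gaussian norm $\gamma$. Gaussian priors against linear measurements are standard in information-based complexity [8]. Lemma 6 combines the player order of pointer chasing [13] with the anticoncentration principle behind Gap-Hamming lower bounds [2, 20].

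## 2 PRELIMINARIES

### 2.1 NOTATION

Throughout, $n\le p$ and $0<\epsilon\le1$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_q,C_q$ may depend on $q$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. A *frame* is a matrix with orthonormal columns.

### 2.2 SKETCHING ALGORITHMS

**Definition 1.** A *sketching algorithm with $N$ measurements* draws a random seed, independent of the input, which determines a linear map $\mathcal L:\mathbb R^{n\times p}\to\mathbb R^N$. From the seed, $\mathcal L(A)$, $b$ and $\lambda$, it computes $y\in\mathbb R^n$ and $z\in\mathbb R^p$ by any measurable rule. It returns $\tilde x=A^Ty+z$.

An algorithm is *$\epsilon$-accurate* if, on every input, (1) holds with probability at least $9/10$. It may be designed for the given norm. The algorithm of [3] has $\mathcal L(A)=AS^T$, $N=nt$ and $z=0$.

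### 2.3 GAUSSIAN AVERAGES AND WIDTHS

Let $\mathcal B$ be the unit ball of $\|\cdot\|_X$. For a matrix $M$ with $p$ rows, put $\gamma(M)=(\mathbb E\|Mg\|_X^2)^{1/2}$, where $g$ is standard Gaussian. Define
$$\gamma_n=\max_{\text{frames }W\in\mathbb R^{p\times n}}\gamma(W),\qquad d_k=\min_{\dim L=k}\ \max_{x\in\mathcal B}\ \operatorname{dist}_2(x,L),$$
$$T=\min_{0\le k\le p}\big\{k+\gamma_n^2d_k^2/\epsilon^2\big\}.$$
We have $\|x\|_X\le\gamma_1\|x\|_2$ for all $x$. Since $d_p=0$, we also have $T\le p$.

**Lemma 1.**

(a) If $\operatorname{rank}M\le n$, then $\gamma(M)\le\gamma_n\|M\|_2$. In particular, $\gamma_n$ is nondecreasing in $n$.

(b) If $n\ge3$, then $\gamma_n\le3\gamma_{n-2}$.

(c) $T\ge\min\{p,n/\epsilon^2\}$.

*Proof.* (a) Choose a frame $W\in\mathbb R^{p\times n}$ whose range contains that of $M$. Then $MM^T\preceq\|M\|_2^2WW^T$. So $\|M\|_2Wg$ is distributed as $Mg$ plus an independent centered Gaussian vector, and Jensen's inequality applies.

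(b) The triangle inequality gives $\gamma_n\le\gamma_{n-2}+2\gamma_1$.

(c) Let $L$ attain $d_k$. Every $x\in L^\perp$ satisfies $\|x\|_2\le d_k\|x\|_X$, so $\gamma_n^2d_k^2\ge\min\{n,p-k\}$. Substitute this into the definition of $T$. □

We use the following standard results.

**Fact 1.**

(a) There is an absolute $c_0\in(0,1]$ such that every centered Gaussian vector $Z$ and fixed vector $a$ satisfy
$$\Pr\big[\|a+Z\|_X\ge c_0(\mathbb E\|Z\|_X^2)^{1/2}\big]\ge1/2 .$$
This combines Anderson's inequality [1] with the equivalence of Gaussian medians and moments [11, Section 3.1].

(b) A standard Gaussian $h\times m$ matrix $\Xi$ satisfies $\mathbb E\|\Xi\|_2\le\sqrt h+\sqrt m$ [19, Theorem 7.3.1].

(c) If $Z$ has $s\ge Cr$ independent rows with law $\mathcal N(0,\Delta/s)$, where $\Delta\preceq I_r$, then $\|Z^TZ-\Delta\|_2\le1/2$ with probability at least $0.99$ [19, Theorem 4.6.1].

## 3 ALGORITHM AND MAIN RESULTS

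**Algorithm.** We change the method of [3] in two ways. The action of $A$ on a fixed subspace $L$ is stored exactly. The remaining part is sketched by a Gaussian matrix and reweighted by a scalar $\rho$.

> **Algorithm 1.** *Input:* $A,b,\lambda$, a frame $U_L\in\mathbb R^{p\times k}$ with range $L$, and an integer $s\ge2\operatorname{rank}A$.
>
> 1. Let $P=I-U_LU_L^T$. Draw $\Gamma\in\mathbb R^{s\times p}$ with independent $\mathcal N(0,1/s)$ entries.
> 2. In the first pass, compute $Y_0=AU_L$ and $Y=AP\Gamma^T$. Put $K_0=Y_0Y_0^T+\lambda I$.
> 3. Find $\rho\in[1,2]$ with $\operatorname{tr}\big[(\rho^{-1}I_s+Y^TK_0^{-1}Y)^{-1}\big]=s$.
> 4. In the second pass, return $\tilde x=A^T(K_0+\rho YY^T)^{-1}b$.

The sketch has $t=k+s$ columns. Section 3.1 shows that $\rho$ exists and is unique.

**Main result.**

**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for all $n\ge3$, $p\ge Cn$, $0<\epsilon\le\epsilon_0$ and every norm on $\mathbb R^p$.*

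*(a) Every $\epsilon$-accurate sketching algorithm uses $N\ge c\,nT$ measurements.*

*(b) For suitable $L$ and $s$, Algorithm 1 is $\epsilon$-accurate with $t\le CT$ columns, and hence with at most $CnT$ measurements.*

The theorem follows from two lemmas.

**Lemma 2.** *If $A$ has rank $r\ge1$ and $s\ge Cr$, then with probability at least $9/10$ Algorithm 1 satisfies*
$$\|\tilde x-x^*\|_X\le C\gamma_r\|Px^*\|_2/\sqrt s .$$

**Lemma 3.** *Let $n\ge3$, $h=n-2$ and $m=8(n+\lceil N/h\rceil)$, and suppose $m\le p$. If an $\epsilon$-accurate sketching algorithm with $N$ measurements exists, then*
$$\epsilon\ge c\min\{1,\ \gamma_hd_{m-1}/\sqrt m\}.$$

**Remarks.** For $\ell_2$ we have $T=\min\{p,n/\epsilon^2\}$. Theorem 4 of [3] states a sketch size proportional to $1/\epsilon$, up to logarithms. By Theorem 1, no sketching algorithm achieves this in general. The discrepancy comes from the embedding bound quoted as Theorem 2 of [3], which needs $\epsilon^{-2}$. The running time $\tilde O(\operatorname{nnz}(A)+n^3/\epsilon^2)$ claimed there is unaffected.

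### 3.1 PROOF OF THE UPPER BOUND

We write the error as a conditionally Gaussian vector plus a remainder of Euclidean norm $O(\|Px^*\|_2/\sqrt s)$. The remainder bound has no factor depending on $r$, so it can be converted to any norm at a cost of only $\gamma_1$.

*Proof of Lemma 2.* Let $A=U\Sigma V^T$ be the thin SVD, and write $x^*=V\alpha$. Put
$$\Delta=V^TPV,\quad Z=\Gamma PV,\quad H_0=\lambda\Sigma^{-2}+I-\Delta\succ0,\quad H(\rho)=H_0+\rho Z^TZ .$$
Then $(H_0+\Delta)\alpha=\Sigma^{-1}U^Tb$ and $K_0+\rho YY^T=U\Sigma H(\rho)\Sigma U^T+\lambda(I-UU^T)$. Consequently
$$\tilde x=VH(\rho)^{-1}(H_0+\Delta)\alpha,\qquad Y^TK_0^{-1}Y=ZH_0^{-1}Z^T=:B. \tag{2}$$

For any positive semidefinite $s\times s$ matrix $B'$ of rank at most $s/2$, with eigenvalues $\beta_i$, define
$$\varphi_{B'}(\rho)=\frac1s\operatorname{tr}\big[(\rho^{-1}I+B')^{-1}\big]=\frac1s\sum_i\frac{\rho}{1+\rho\beta_i}.$$
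Its derivative is at least $1/2$, and $\varphi_{B'}(1)\le1\le\varphi_{B'}(2)$. So $\varphi_{B'}=1$ has a unique root in $[1,2]$. This justifies Step 3.

If $Px^*=0$, then $\Delta\alpha=0$ and $Z\alpha=0$, and (2) gives $\tilde x=x^*$. Otherwise, rescale $b$ so that $\psi=Px^*$ is a unit vector in $\ell_2$. Set
$$a=V^T\psi=\Delta\alpha,\qquad g=\Gamma\psi=Z\alpha,\qquad \hat Z=Z-ga^T=\Gamma(P-\psi\psi^T)V .$$
Then $\|a\|_2\le1$, and $g\sim\mathcal N(0,I/s)$ is independent of $\hat Z$.

*Decoupling $\rho$ from $g$.* Let $\hat B=\hat Z(H_0+aa^T)^{-1}\hat Z^T$, and let $\hat\rho$ solve $\varphi_{\hat B}=1$. The difference $B-\hat B$ has rank at most three. At any common argument in $[1,2]$, the two inverses defining $\varphi_B$ and $\varphi_{\hat B}$ therefore differ by rank at most three. Both lie between $0$ and $2I$. Hence $|\varphi_B-\varphi_{\hat B}|\le6/s$ on $[1,2]$, and
$$|\rho-\hat\rho|\le12/s. \tag{3}$$

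*An approximate solution.* Define
$$\hat H=H_0+aa^T+\hat\rho\hat Z^T\hat Z,\qquad M=\hat\rho\hat H^{-1}\hat Z^T,\qquad R=\hat\rho(I-\hat ZM),\qquad\zeta=Mg .$$
The matrices $M$ and $R$ are functions of $\hat Z$. The Woodbury identity gives $R=(\hat\rho^{-1}I+\hat B)^{-1}$, so $\operatorname{tr}R=s$ and $0\preceq R\preceq2I$.

With $f=\hat\rho Z^Tg-a$, direct expansion gives
$$H(\hat\rho)\alpha-(H_0+\Delta)\alpha=f,\qquad H(\hat\rho)=\hat H+fa^T+\hat\rho\,ag^T\hat Z,\qquad f-\hat H\zeta=(\hat\rho\|g\|_2^2-1)a .$$
Therefore the residual $w=H(\rho)(\alpha-\zeta)-(H_0+\Delta)\alpha$ equals
$$w=(g^TRg-1)a-(a^T\zeta)f+(\rho-\hat\rho)Z^T(g-Z\zeta). \tag{4}$$
By (2),
$$\tilde x-x^*=-V\zeta-VH(\rho)^{-1}w. \tag{5}$$

*Estimates.* By Fact 1(c), with probability at least $0.98$,
$$\|Z^TZ-\Delta\|_2\le\tfrac12\quad\text{and}\quad\|\hat Z^T\hat Z-(\Delta-aa^T)\|_2\le\tfrac12 .$$
Recall that $H_0+\Delta\succeq I$. The first event gives $H(\rho)\succeq I/2$ and $\|Z\|_2\le2$. The second gives $\hat H\succeq I/2$ and $\|M\|_2\le5$. Conditionally on any $\hat Z$ in the second event,
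$$\mathbb E\|g\|_2^2=1,\quad \mathbb E(g^TRg-1)^2\le\frac8s,\quad \mathbb E(a^T\zeta)^2\le\frac{25}s,\quad \mathbb E\|V\zeta\|_X^2\le\frac{25\gamma_r^2}s .$$
The second estimate uses $\operatorname{tr}R=s$, which is the purpose of Step 3. The last uses Lemma 1(a).

Apply Markov's inequality to each, with failure probability $0.01$. With overall probability at least $0.94$, (3) and (4) give $\|w\|_2\le C/\sqrt s$, and (5) gives
$$\|\tilde x-x^*\|_X\le\|V\zeta\|_X+2\gamma_1\|w\|_2\le C\gamma_r/\sqrt s.\qquad\square$$

### 3.2 PROOF OF THE LOWER BOUND

The hard instance uses two objects. The width supplies many vectors of small $X$-norm, whose inner products with the samples cannot all be recorded. The Gaussian average supplies directions in which an unrecorded inner product causes a large error.

**Lemma 4.** *For $1\le m\le p$, there are $x_1,\dots,x_m\in\mathcal B$ and $F\in\mathbb R^{p\times m}$ such that $\|F\|_F^2\le m$ and $F^Tx_j=d_{m-1}e_j$ for all $j$.*

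*Proof.* Choose the $x_j$ to maximize the $m$-dimensional volume of their parallelepiped. Let $r_j$ be the component of $x_j$ orthogonal to the other vectors. By maximality, $x_j$ is a farthest point of $\mathcal B$ from their span, so $\|r_j\|_2\ge d_{m-1}$. Take the $j$-th column of $F$ to be $d_{m-1}r_j/\|r_j\|_2^2$. □

**Lemma 5.** *There are a frame $W_0\in\mathbb R^{p\times h}$ and a matrix $D_0\succeq0$ with $\operatorname{tr}D_0=\gamma_h$ such that*
$$\gamma(M)\ge\operatorname{tr}(D_0W_0^TM)\quad\text{for all }M\in\mathbb R^{p\times h}. \tag{6}$$
*For every orthogonal $O\in\mathbb R^{h\times h}$, the pair $(W_0O,\,O^TD_0O)$ has the same properties.*

*Proof.* Let $W_0$ attain $\gamma_h$. Since $\gamma$ is a norm on $\mathbb R^{p\times h}$, there is a matrix $\Lambda$ with $\operatorname{tr}(\Lambda^TM)\le\gamma(M)$ for all $M$, with equality at $W_0$. Write its SVD as $\sum_is_iu_iv_i^T$, with $s_i>0$. Lemma 1(a), applied to $\sum_iu_iv_i^T$, gives $\sum_is_i\le\gamma_h$. Thus
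$$\gamma_h=\sum_is_iu_i^TW_0v_i\le\sum_is_i\le\gamma_h .$$
Equality forces $u_i=W_0v_i$. So $\Lambda=W_0D_0$ with $D_0=\sum_is_iv_iv_i^T$. The last claim follows from $\gamma(MO^T)=\gamma(M)$. □

*Proof of Lemma 3.* Write $d=d_{m-1}$, and take $x_j,F,W_0,D_0$ from Lemmas 4 and 5.

*The instance.* At most $m/16$ singular values of $F$ exceed $4$. Let $Q$ project $\mathbb R^m$ onto the orthogonal complement of the corresponding right singular vectors and the columns of $F^TW_0$. Then
$$\|FQ\|_2\le4,\qquad W_0^TFQ=0,\qquad \operatorname{rank}(I-Q)\le m/16+h. \tag{7}$$
With $c_0$ from Fact 1, set
$$\theta_0=\frac{c_0}{8\cdot801},\qquad\theta=\min\Big\{\theta_0,\frac{\sqrt m}{\gamma_hd}\Big\},\qquad\sigma=\frac{\theta d}{\sqrt m},\qquad\kappa=\sigma\gamma_h=\min\Big\{\frac{\theta_0\gamma_hd}{\sqrt m},1\Big\}.$$
It suffices to prove $\epsilon\ge c\kappa$.

Draw independently a uniform index $J\in\{1,\dots,m\}$, a Haar orthogonal $h\times h$ matrix $O$, and a standard Gaussian $h\times m$ matrix $\Xi$. Put
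$$W=W_0O,\quad D=O^TD_0O,\quad G=\frac{\theta}{\sqrt m}\,\Xi QF^T,\quad u=Gx_J=\sigma\,\Xi Qe_J,\quad\phi=FQe_J .$$
For a small $\eta>0$, fixed below, take $\lambda=1$ and
$$A=\begin{bmatrix}W^T+G\\ \eta\,x_J^T\\ \eta^{-1}\phi^T\end{bmatrix},\qquad b=\begin{bmatrix}W^Tx_J\\ \eta^{-1}\\ \eta^{-1}\phi^Tx_J\end{bmatrix}.$$
The second-to-last row moves the center of the penalty to $x_J$. The last row freezes the one direction in which $G$ is correlated with $u$.

*Step 1: the solution is close to $\bar x=x_J-\frac12Wu$.* Up to an additive constant, the objective at $x=x_J+v$ is
$$\|(W^T+G)v+u\|_2^2+\|v\|_2^2+\eta^{-2}(\phi^Tv)^2+\eta^2(x_J^Tx)^2 .$$
Let $v_\eta$ be its minimizer, and let $v_0$ minimize the first two terms subject to $v\perp\phi$. Comparing objective values at $v_\eta$ and $v_0$ shows that, as $\eta\to0$, $v_\eta$ stays bounded and every limit point solves the constrained problem. By strict convexity, $v_\eta\to v_0$ for every realization. We can therefore fix $\eta$ so that $\|v_\eta-v_0\|_X\le\theta_0\kappa$ with probability at least $0.99$.

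Let $P_\phi$ project onto $\phi^\perp$, and put $G_1=GP_\phi$. By (7), $W^T\phi=0$ and $G_1W=0$. The ridge formula then gives
$$v_0=-(W+G_1^T)(2I+G_1G_1^T)^{-1}u=-\tfrac12Wu+Eu,$$
where
$$E=W\big[\tfrac12I-(2I+G_1G_1^T)^{-1}\big]-G_1^T(2I+G_1G_1^T)^{-1}.$$
Each of the two terms has spectral norm at most $\|G_1\|_2/2$. By (7) and Fact 1(b), $\mathbb E\|E\|_2\le8\theta$.

Given $O$ and $J$, the vector $u$ is independent of $G_1$, because
$$(Qe_J)^T(QF^TP_\phi)=\phi^TP_\phi=0 .$$
Its covariance is at most $\sigma^2I$. Lemma 1(a) yields $\mathbb E\|Eu\|_X\le8\theta_0\kappa$ and $\mathbb E\|\frac12Wu\|_X\le\frac12$. By Markov's inequality and the choice of $\eta$, with probability at least $0.97$,
$$\|x^*-\bar x\|_X\le801\theta_0\kappa=c_0\kappa/8\qquad\text{and}\qquad\|x^*\|_X\le52. \tag{8}$$

*Step 2: the output is far from $\bar x$.* By averaging, fix a seed for which the algorithm succeeds with probability at least $9/10$ over the instance. Define
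$$\mathcal H=\Big\{\Theta\in\mathbb R^{h\times m}:\ \Theta Q=\Theta,\ \ \mathcal L\Big(\begin{bmatrix}\Theta F^T\\0_{2\times p}\end{bmatrix}\Big)=0\Big\}.$$
This subspace depends on neither $O$ nor $J$. Its codimension is at most $N+h^2+hm/16\le hm/4$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$.

Condition on $O$, $J$ and $\Xi-\Pi\Xi$. This fixes $\mathcal L(A)$ and $b$, hence $y$ and $z$, and leaves the law of $\Pi\Xi$ unchanged. Let $y'$ consist of the first $h$ entries of $y$. Then $\tilde x-\bar x$ is a fixed vector plus the centered Gaussian vector $\mathcal T(\Pi\Xi)$, where
$$\mathcal T(\Theta)=\frac\sigma2W\Theta e_J+\frac\theta{\sqrt m}FQ\Theta^Ty' .$$

Define $M\in\mathbb R^{p\times h}$ and $\Pi_j\in\mathbb R^{h\times h}$ by
$$M\xi=\mathcal T\big(\Pi(\xi e_J^T)\big),\qquad \Pi_j\xi=\Pi(\xi e_j^T)\,e_j .$$
The conditional law of $\mathcal T(\Pi\Xi)$ is that of $\mathcal T(\Pi\Xi')$ for a fresh standard Gaussian matrix $\Xi'$. Averaging over all columns of $\Xi'$ except the $J$-th, Jensen's inequality gives
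$$\big(\mathbb E\|\mathcal T(\Pi\Xi')\|_X^2\big)^{1/2}\ge\gamma(M).$$
Since $W^TFQ=0$, we have $W^TM=\frac\sigma2\Pi_J$, whatever $y'$ is. Lemma 5 now gives
$$\gamma(M)\ge\frac\sigma2\operatorname{tr}(D\Pi_J). \tag{9}$$

The $\Pi_j$ are the diagonal blocks of an orthogonal projection. So $0\preceq\Pi_j\preceq I$ and
$$\sum_j\operatorname{tr}(I-\Pi_j)=\operatorname{codim}\mathcal H\le hm/4 .$$
Also $\mathbb E D=(\gamma_h/h)I$. The nonnegative variable $\operatorname{tr}(D(I-\Pi_J))$ therefore has mean at most $\gamma_h/4$, and is at most $\gamma_h/2$ with probability at least $1/2$. In that case (9) gives $\gamma(M)\ge\kappa/4$. By Fact 1(a),
$$\Pr\big[\|\tilde x-\bar x\|_X\ge c_0\kappa/4\big]\ge1/4. \tag{10}$$

Since $1/4>0.03+0.1$, some instance satisfies (1), (8) and the event in (10). For that instance, $c_0\kappa/8\le\|\tilde x-x^*\|_X\le52\epsilon$. □

*Proof of Theorem 1.* (a) Take $m$ as in Lemma 3. If $m>p$, then $T\le m$. Otherwise, for small enough $\epsilon_0$, Lemmas 3 and 1(b) give $\gamma_nd_{m-1}\le C\epsilon\sqrt m$, and the choice $k=m-1$ gives $T\le Cm$.

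In both cases $T\le C_1(n+N/n)$ for an absolute $C_1$, because $h\ge n/3$. By Lemma 1(c), $T\ge2C_1n$ once $p/n$ and $1/\epsilon_0$ are large enough. Hence $N\ge nT/(2C_1)$.

(b) Let $k$ attain $T$ and let $L$ attain $d_k$, so that $\|Px^*\|_2\le d_k\|x^*\|_X$. We have $T\ge\max\{k,\ n,\ \gamma_n^2d_k^2/\epsilon^2\}$. Apply Lemma 2 with $s=\lceil CT\rceil$. The case $A=0$ is trivial. □

## 4 BOUNDS FOR PARTICULAR NORMS

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Corollary 1.** *For a symmetric norm, $T=\min\{p,\gamma_n^2d_0^2/\epsilon^2\}$. For $\ell_q$ and $n\ge3$, with absolute implied constants,*
$$\gamma_n^2d_0^2=\begin{cases}\Theta(n\,p^{2/q-1}),&1\le q\le2,\\ \Theta(\min\{q,\log n\}\,n^{2/q}p^{1-2/q}),&2\le q\le\infty.\end{cases}$$

*Proof.* Choose $x\in\mathcal B$ with $\|x\|_2=d_0$. A random signed permutation of $x$ has second-moment matrix $d_0^2I/p$, so $d_k^2\ge(1-k/p)d_0^2$. Each term defining $T$ is thus at least a convex combination of the terms $k=0$ and $k=p$.

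For $q\le2$, we have $d_0=1$, and Hölder's inequality gives $\gamma_n\le\sqrt n\,p^{1/q-1/2}$. A frame whose columns are normalized indicators of disjoint blocks of size $\lfloor p/n\rfloor$ attains this order.

For $q\ge2$, we have $d_0=p^{1/2-1/q}$. The squared row norms of a frame $W$ are at most one and sum to $n$, so $\mathbb E\|Wg\|_q^q\le q^{q/2}n$. This gives the upper bound for $q\le2\ln n$. Monotonicity of $\ell_q$ norms gives it for larger $q$.

For the lower bound, take a coordinate frame and put $\bar q=\min\{q,\ln n\}$. Split the $n$ Gaussians into blocks of size $\lfloor e^{\bar q}\rfloor$, discarding any remainder. The largest absolute value in each block has mean at least $c\sqrt{\bar q}$. Jensen's inequality gives $\mathbb E\|g\|_q\ge c\sqrt{\bar q}\,n^{1/q}$. □

The product $\gamma_1d_0$ is the ratio of the largest to the smallest value of the norm on the Euclidean sphere, and $\gamma_1\le\gamma_n\le\sqrt n\,\gamma_1$. So for symmetric norms with $n$ and $\epsilon$ fixed, $T$ stays bounded as $p\to\infty$ exactly when this ratio does. For $\ell_1$ and $\ell_\infty$ the ratio is $\sqrt p$, and $T=p$.

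**Corollary 2.** *Let $\|x\|_X^2=x^T\Omega x$, where $\Omega$ has eigenvalues $\mu_1\ge\dots\ge\mu_p>0$. Then*
$$T=\min\Big\{p,\ \min_{0\le k<p}\Big(k+\frac{\mu_1+\dots+\mu_n}{\epsilon^2\mu_{p-k}}\Big)\Big\}.$$

*Proof.* Here $\gamma(W)^2=\operatorname{tr}(W^T\Omega W)$, whose maximum over frames is $\mu_1+\dots+\mu_n$. The width $d_k$ of an ellipsoid is its $(k+1)$-th largest semiaxis, which is $\mu_{p-k}^{-1/2}$. □

For test predictions, then, the directions that Algorithm 1 stores exactly are those of *lowest* test variance. If $\mu_{p-k}=((k+1)/p)^2$, then $T=\Theta(\min\{p,(np^2/\epsilon^2)^{1/3}\})$, although the term $k=0$ exceeds $p$. Fast spectral decay, on the other hand, prevents compression: $\mu_j=j^{-\beta}$ with $\beta\ge1$ gives $T=p$.

## 5 EXTENSION TO ARBITRARY TWO-PASS ALGORITHMS

A *two-pass algorithm with $N$ bits* reads the rows of $A$, with their responses, twice in the same order. It retains $N$ bits between rows and computes its output from its final state. Computation is unrestricted and the random seed is free.

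**Theorem 2.** *For every $q\in[1,\infty)$ there are $c_q,C_q>0$ such that the following holds for $n\ge21$, $p\ge C_qn$ and $0<\epsilon\le c_q$. Every two-pass algorithm that is $\epsilon$-accurate in $\ell_q$ uses $N\ge c_q\,nT$ bits. This remains true if accuracy is required only when $\|A\|_2^2\le\lambda$.*

For comparison, Algorithm 1 retains $O(nT+p)$ real numbers besides its seed. We do not analyse its finite-precision behaviour.

### 5.1 A COMMUNICATION BOUND

**Lemma 6.** *There is an absolute $\delta>0$ with the following property. Let $l\ge10$. Players 1, 2 and 3 hold, respectively, standard Gaussian matrices $F_1\in\mathbb R^{a\times l}$ and $F_2\in\mathbb R^{l\times a}$ and a uniform index $J\in\{1,\dots,a\}$, all independent. They broadcast messages of $N\le\delta al$ bits in the order $1,2,3,1,2,3$. Let $u=F_1F_2e_J/\sqrt l$. Every estimate $\hat u$ computed from the messages and public randomness satisfies*
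$$\Pr\big[\|\hat u-u\|_1\ge0.01a\big]\ge0.12 .$$

*Proof.* Fix the randomness and call the messages $\pi_1,\dots,\pi_6$. Let $\mathcal M=(\pi_1,\pi_2,J,\pi_4)$. Each value of $\mathcal M$ restricts $(F_1,F_2)$ to a product set, so the two matrices are independent given $\mathcal M$. The same holds given $(\pi_1,\pi_2,J)$. The estimate $\hat u$ is a function of $(\mathcal M,F_2)$.

Let $f_i$ be the rows of $F_1$, and let $v=F_2e_J$. Measuring information in nats, independence of rows and of columns gives
$$\sum_iI(f_i;\mathcal M)\le3N,\qquad I(v;\mathcal M)=I(v;\pi_1,\pi_2\mid J)=\frac1a\sum_jI(F_2e_j;\pi_1,\pi_2)\le\frac{2N}a .$$
Here $\pi_4$ drops out because, given $(\pi_1,\pi_2,J)$, it is a function of $F_1$.

For a standard Gaussian $w\in\mathbb R^l$, let $\Sigma_w=\operatorname{Cov}(w\mid\mathcal M)$. Gaussians maximize entropy for a given covariance, so $-\mathbb E\ln\det\Sigma_w\le2I(w;\mathcal M)$. Also $\mathbb E\operatorname{tr}\Sigma_w\le l$. Since $(\sqrt x-1)^2\le x-1-\ln x$,
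$$\mathbb E\|\Sigma_w^{1/2}-I\|_F^2\le2I(w;\mathcal M).$$
The right side is at most $6\delta l$ for $w=v$, and on average over $i$ for $w=f_i$.

Expand both square roots around $I$ and apply Cauchy–Schwarz. For uniform $i$ this gives
$$\mathbb E\operatorname{tr}(\Sigma_{f_i}^{1/2}\Sigma_v^{1/2})\ge(1-C\sqrt\delta)\,l .$$
Every $l\times l$ matrix $B$ satisfies $\|B\|_F^2\ge2\operatorname{tr}B-l$. Hence $\mathbb E\operatorname{tr}(\Sigma_{f_i}\Sigma_v)\ge(1-C\sqrt\delta)l$. By conditional independence,
$$\mathbb E\operatorname{Var}(u_i\mid\mathcal M,F_2)=\frac1l\,\mathbb E\,v^T\Sigma_{f_i}v\ge\frac1l\,\mathbb E\operatorname{tr}(\Sigma_{f_i}\Sigma_v)\ge1-C\sqrt\delta .$$
As $\mathbb Eu_i^2=1$, the vector $\bar u=\mathbb E[u\mid\mathcal M,F_2]$ satisfies $\mathbb E\|\bar u\|_1\le C\delta^{1/4}a$.

Let $\chi\in\{\pm1\}^a$ be the sign vector of $\hat u$, and put $\Psi=\frac12(\|u\|_1-\chi^Tu)$. This is the sum of $|u_i|$ over coordinates where the signs disagree, so $0\le\Psi\le\|\hat u-u\|_1$. We have
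$$\mathbb E|u_i|\ge\sqrt{2/\pi}\,\sqrt{1-1/l}\ge0.75,\qquad \mathbb E\chi^Tu=\mathbb E\chi^T\bar u\le C\delta^{1/4}a .$$
For small $\delta$, therefore, $\mathbb E\Psi\ge0.37a$. Also $\mathbb E\Psi^2\le\mathbb E\|u\|_1^2\le a^2$. The Paley–Zygmund inequality gives $\Pr[\Psi\ge0.01a]\ge0.36^2>0.12$. □

### 5.2 PROOF OF THEOREM 2

Let $h=\lfloor(n-1)/2\rfloor$ and $m=h+\lceil N/(\delta h)\rceil$. It suffices to show $T\le C_qm$, since Lemma 1(c) then finishes the proof as in Theorem 1(a). We may assume $3m\le p$.

*The instance.* Use Lemma 6 with $(a,l)=(m,h)$ if $q\le2$, and with $(a,l)=(h,m)$ if $q>2$. For a small absolute constant $\theta$, take respectively
$$A=\theta\begin{bmatrix}0&I_h&F_1^T/\sqrt m\\ F_2/\sqrt m&I_h&0\\ e_J^T&0&0\end{bmatrix},\qquad A=\theta\begin{bmatrix}0&F_1/\sqrt m&I_h\\ I_h&F_2^T/\sqrt m&0\\ e_J^T&0&0\end{bmatrix}.$$
Let $\lambda=1$, and let $b=(0,0,1)$ in block form. Player $i$ knows block row $i$, so a two-pass algorithm yields a protocol as in Lemma 6. Below, the features are embedded isometrically into $\mathbb R^p$, which leaves $K=AA^T$ unchanged. A zero row with zero response is added if needed.

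Let $A_{13}$ be the upper right block of $A$. By Fact 1(b) and Markov's inequality, with probability at least $0.995$,
$$\|K\|_2\le C\theta^2\le1,\qquad \|A_{13}\|_2\,\|K_{12}\|_2\,\|K_{23}\|_2\le C\theta^5\sqrt{h/m}. \tag{11}$$
For $q\le2$, this uses $\|F_2e_J\|_2\le C\sqrt h$, which we include in the event. For $q>2$, it uses $\|F_1F_2\|_2\le C\sqrt{hm}$, which holds because $F_1$ restricted to the range of $F_2$ is an $h\times h$ Gaussian matrix.

Let $y=(I+K)^{-1}b$. Since $K_{13}=0$, block elimination gives
$$y_2=-y_3R_2K_{23},\qquad y_1=y_3R_1K_{12}R_2K_{23},$$
where $R_1=(I+K_{11})^{-1}$ and $R_2=(I+K_{22}-K_{21}R_1K_{12})^{-1}$. The scalar $y_3$ and the eigenvalues of $R_1$ and $R_2$ lie in $[1-\|K\|_2,1]$.

In both cases $A_{13}^TK_{12}K_{23}=\theta^5F_1F_2e_J/m$. So on (11), the third block of the solution is
$$x^*_3=A_{13}^Ty_1=\theta^5\sqrt{\frac h{ma}}\,(u+e),\qquad\|e\|_2\le C\theta^2\sqrt a .$$
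Fix $\theta$ small enough that $\|e\|_1\le0.005a$. Rescale any estimate $\hat x_3$ to an estimate of $u$. Lemma 6 and Hölder's inequality show that, with probability at least $0.115$, (11) holds and
$$\|\hat x_3-x_3^*\|_q\ge c\,a^{1/q-1/2}\sqrt{h/m}. \tag{12}$$

*The case $q\le2$.* Replace each column of the third block by $w=\lfloor p/(3m)\rfloor$ copies scaled by $w^{-1/2}$, and pad with zero columns. Obtain $\hat x_3$ by averaging the corresponding output coordinates and multiplying by $\sqrt w$. Put $\kappa=p^{1/q-1/2}\sqrt{h/m}$. Jensen's inequality and (12) give
$$\|\tilde x-x^*\|_q\ge w^{1/q-1/2}\|\hat x_3-x^*_3\|_q\ge c\kappa .$$
On the same event $\|y_1\|_2+\|y_2\|_2\le C\sqrt{h/m}$. So $x^*$ is within Euclidean distance $C\sqrt{h/m}$ of a coordinate vector of length at most one. Hence $\|x^*\|_q\le1+C\kappa$.

*The case $q>2$.* Keep the third block as it is. Map the first two blocks into the other $p-h$ coordinates by a public Haar-random isometry. Their image in $x^*$ has a uniform direction and Euclidean norm at most $1$.

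The vector $x_3^*$ also has a uniform direction, because replacing $F_1$ by $OF_1$, for orthogonal $O$, replaces $y_1$ by $Oy_1$. On (11) its Euclidean norm is at most $C\sqrt{h/m}$.

A uniform unit vector in $\mathbb R^k$ has expected $\ell_q$ norm at most $C_qk^{1/q-1/2}$. So, outside a further event of probability $0.005$,
$$\|x^*\|_q\le C_q\big(p^{1/q-1/2}+h^{1/q}/\sqrt m\big).$$
Meanwhile (12) gives $\|\tilde x-x^*\|_q\ge c\,h^{1/q}/\sqrt m$. In this case put $\kappa=h^{1/q}p^{1/2-1/q}/\sqrt m$.

In both cases, with probability at least $0.11$, the input satisfies $\|A\|_2^2\le\lambda$ and the relative error is at least $c_q\kappa/(1+\kappa)$. The algorithm fails with probability at most $0.1$ on each such input. For small $\epsilon$ this forces $\kappa\le C_q\epsilon$, and Corollary 1 gives $T\le C_qm$. □

## 6 CONCLUSIONS

For the algorithms of Definition 1, in the range of Theorem 1, one Gaussian average and the Kolmogorov widths determine the optimal sketch size in every norm. Among symmetric norms, the compression found in [3] can be made independent of $p$ only in the essentially Euclidean case. For fixed finite $q$, the $\ell_q$ lower bound persists for arbitrary two-pass algorithms.

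Two questions remain open. One is the memory needed by unrestricted two-pass algorithms for general norms. The other is whether a sketch of the optimal size can always be applied in input-sparsity time.
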